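# Beyond the Yule–Walker Equation: Estimating Sparse VAR Processes without Ellipticity or a Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of a high dimensional vector autoregressive (VAR) transition matrix commonly solve a Yule–Walker equation built from pairwise statistics. Their theory requires either more than two moments or an elliptical distribution. We show that this approach cannot drop both assumptions, and we give one that can. First, for every $p<2$ and every $q$, we construct two stable VAR processes with finite $p$th moments whose transition matrices have disjoint nonempty supports, although any $q$ component series have the same joint law under both. Second, we propose an estimator that runs in $O(d^2T\log T)$ time for $d$ series of length $T$. Suppose that the innovations are i.i.d., and that their one-dimensional projections have quantile scales bounded below and a common tail bound with a finite logarithmic moment. Suppose also that the transition matrix is uniformly stable, with at most $s$ nonzero entries per row. Then the suitably tuned estimator attains the optimal Gaussian entrywise rate $\sqrt{\log d/T}$, provided $T\gtrsim s^4\log d$ and $d\ge\log_2T$. The innovations need not have a mean, a density or any symmetry.

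## 1. Introduction

Large collections of financial and economic time series are often described by the VAR model

$$\boldsymbol X_t=\mathbf A\boldsymbol X_{t-1}+\boldsymbol E_t, \tag{1.1}$$

where $\boldsymbol X_t\in\mathbb R^d$ and the innovations $\boldsymbol E_t$ are unobserved. We study the estimation of a sparse transition matrix $\mathbf A$ from $\boldsymbol X_1,\dots,\boldsymbol X_T$, when $d$ may far exceed $T$ and the tails are heavy.

For Gaussian processes, the benchmark entrywise rate is $\sqrt{\log d/T}$. Han & Liu (2013) reached it by solving a relaxed Yule–Walker equation, and Basu & Michailidis (2015) analyzed the Lasso. Two lines of work carry these methods to heavy tails.

The first truncates the data before computing autocovariances (Liu & Zhang, 2021; Wang & Tsay, 2023; Dijk & Cho, 2025). It requires more than two moments, and its rates fall short of the benchmark below four moments. The second is due to Qiu et al. (2015), whose paper is our starting point. They proved a Yule–Walker equation for pairwise quantile scales. It needs no moments, but $(\boldsymbol X_t,\boldsymbol E_{t+1})$ must be jointly elliptical, and their parametric rate requires summable $\phi$-mixing coefficients.

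An elliptical vector with independent nondegenerate blocks is Gaussian (Kelker, 1970). Hence neither line covers a VAR process driven by i.i.d. innovations of infinite variance, even multivariate Cauchy ones. Autoregressions with such innovations are well understood in low dimensions (Davis et al., 1992; Ling, 2005). For growing $d$, Wang et al. (2024) bound the excess risk under a moment of order in $(1,2]$, but their bound requires $T\gg d$.

We ask whether the Gaussian rate can be reached efficiently with neither a variance nor ellipticity. We give two results.

1. **No robust Yule–Walker equation is valid in general** (Theorem 3.6). With a finite variance, the laws of pairs of series determine $\mathbf A$. With only a moment of order $p<2$, the laws of $q$-tuples of series need not determine it, however large the fixed number $q$ is.

2. **The Gaussian rate is nevertheless attainable** (Theorem 5.2 and Corollary 5.3). Consider a uniformly stable $\mathbf A$ with $s$-sparse rows and nondegenerate i.i.d. innovations. A logarithmic tail condition, uniform over directions, suffices when $T\gtrsim s^4\log d$. Bounded coordinatewise moments of any order $p\in(1,2]$, with stability in the row-sum norm, suffice when $T\gtrsim s^{2p/(p-1)}\log d$. The tuning depends on the constants in these conditions, but not on $s$.

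The main device is a set of instrumental variables. For each series, an online algorithm produces a sequence in $\{-1,0,1\}$ that is correlated with that series and nearly orthogonal to clipped versions of all the others. The same algorithm learns which time points to discard. The orthogonality holds on every sample path, so no covariance matrix has to be estimated or even to exist.

Several ingredients come from earlier work. Approximate inverses of the design underlie debiasing (Zhang & Zhang, 2014; Javanmard & Montanari, 2014), and Deshpande et al. (2018, 2023) built them sequentially to preserve a martingale structure. Sign instruments appear in So & Shin (1999). Our update combines exponentiated gradients (Kivinen & Warmuth, 1997) with truncation in the style of Catoni (2012). Decreasing thresholds appear in Ndaoud (2020), and conditional small-ball arguments in Simchowitz et al. (2018). Lemma 3.2 is a form of the factorization theorem of Nikishin (1970) and Maurey (1974). Theorem 3.6 is in the spirit of examples in which univariate marginals without means fail to determine the center of a sum (Simons, 1977; Puccetti et al., 2019).

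## 2. Background

### 2.1. Notation

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_2$ the spectral norm. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. Scalar functions act entrywise on vectors and matrices. We write $I(\cdot)$ for an indicator and set $\operatorname{sign}(0)=0$.

### 2.2. Tail Envelopes

**Definition 2.1.** An *envelope* is a nonincreasing function $\varphi:(0,\infty)\to[0,1]$ with $\int_1^\infty\varphi(u)u^{-1}du<\infty$.

A random variable $Y$ satisfies $\mathbb P(|Y|>u)\le\varphi(u)$ for some envelope exactly when $\mathbb E\log(1+|Y|)<\infty$. This moment is already necessary for a scalar autoregression with coefficient in $(0,1)$ and i.i.d. innovations to have a stationary solution.

### 2.3. Robust Scales

Let $\tilde Y$ be an independent copy of $Y$. The scale of Rousseeuw & Croux (1993), also used by Qiu et al. (2015), is

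$$\sigma^{\rm Q}(Y)=\inf\{x:\mathbb P(|Y-\tilde Y|\le x)\ge1/4\}.$$

If $\sigma^{\rm Q}(Y)\ge\kappa$, then $\mathbb P(|Y-a|<\kappa/2)^2\le\mathbb P(|Y-\tilde Y|<\kappa)\le1/4$. Therefore

$$\mathbb P(|Y-a|\ge\kappa/2)\ge1/2\quad\text{for all }a\in\mathbb R. \tag{2.1}$$

## 3. Model

Fix $p\in(1,2]$, $K\ge1$, $\rho\in[1/2,1)$, $\kappa>0$ and an envelope $\varphi$. We call these the *model constants*. Throughout, $C$ denotes a number that depends only on them and may change from line to line.

**Definition 3.1.** The process (1.1) is *regular* if the $\boldsymbol E_t$ are i.i.d. copies of a vector $\boldsymbol E$, $\|\mathbf A\|_{\max}\le K$, and the following hold.

1. $\sigma^{\rm Q}(\mathbf v^\top\boldsymbol E)\ge\kappa\|\mathbf v\|_\infty$ for all $\mathbf v\in\mathbb R^d$.
2. There is a random variable $\xi\ge1$, which may depend on $\boldsymbol E$ in any way, such that $\mathbb P(\xi>u)\le\varphi(u)$ for all $u$ and
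$$\max_j\|(\mathbf A^\ell\boldsymbol E)_j/\xi\|_{L^p}\le K\rho^\ell\quad\text{for all }\ell\ge0. \tag{3.1}$$

We take the pairs $(\xi_t,\boldsymbol E_t)$ to be i.i.d. and work with the stationary solution $\boldsymbol X_t=\sum_{\ell\ge0}\mathbf A^\ell\boldsymbol E_{t-\ell}$. The series converges almost surely by (3.1), because the Borel–Cantelli lemma gives $\xi_{t-\ell}\le\rho^{-\ell/2}$ for all large $\ell$.

The variable $\xi$ plays the role of the generating variate of an elliptical law. The next lemma shows that such a variable exists without any structural assumption.

**Lemma 3.2.** *Let $\varphi_0$ be an envelope with $\mathbb P(|\mathbf v^\top\boldsymbol E|>u)\le\varphi_0(u)$ for all $u>0$ and $\|\mathbf v\|_2=1$. Then there is a function $\xi=\xi(\boldsymbol E)\ge1$ such that*

$$\mathbb E(\mathbf v^\top\boldsymbol E/\xi)^2\le\|\mathbf v\|_2^2\ \text{ for all }\mathbf v,\qquad\mathbb P(\xi>u)\le12\varphi_0(u/2)\ \text{ for }u\ge2.$$

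This function depends on the unknown law of $\boldsymbol E$, so it is not available to the statistician.

**Remark 3.3.** Condition (3.1) holds in each of the following cases.

* The hypothesis of Lemma 3.2 holds and $\|\mathbf A^\ell\|_2\le K\rho^\ell$. Here $p=2$. Examples include multivariate $t$ vectors with any positive degrees of freedom and scatter of bounded spectral norm. They also include arbitrarily dependent sums of boundedly many such vectors.
* $\|\mathbf A^\ell\|_\infty\le K_1\rho^\ell$ and $\max_j\|E_j/\xi\|_{L^p}\le K/K_1$. With $\xi=1$, this covers bounded coordinatewise $p$th moments under arbitrary cross-sectional dependence, including factor structure.

We now ask whether regular processes satisfy a robust Yule–Walker equation. The answer rests on the following construction.

**Lemma 3.4.** *For every $p\in(1,2)$ and integer $q\ge2$, there are an integer $s$ and laws $Q_0,Q_1$ of a vector $\boldsymbol U\in\mathbb R^s$ such that:*

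1. *$Q_0$ and $Q_1$ have the same marginal on every set of $q$ coordinates;*
2. *under $Q_0$, $\mathbf 1^\top\boldsymbol U=0$ almost surely;*
3. *under $Q_1$, the event $\{|\mathbf 1^\top\boldsymbol U|=1,\ \|\boldsymbol U\|_2^2\le3\}$ has probability at least $3/4$;*
4. *$\mathbb E\|\boldsymbol U\|_1^p\le7$ under both laws.*

**Remark 3.5.** The lemma fails at $p=2$, since pairwise marginals then determine $\mathbb E(\mathbf 1^\top\boldsymbol U)^2$.

**Theorem 3.6.** *For every $p\in(1,2)$ and $q\ge2$, there are two regular processes of the same dimension $d=d(p,q)$, with $\xi=1$, $K=9$, $\rho=1/2$ and $\kappa=1/20$, such that:*

1. *their transition matrices are nonzero, have entries in $\{0,1\}$, and have disjoint supports;*
2. *for every set $J$ of at most $q$ indices, $\{X_{tj}:t\in\mathbb Z,\ j\in J\}$ has the same law under both.*

Both processes therefore have the same quantile-based scatter matrices, the same rank autocorrelations, and the same truncated autocovariances at every truncation level. Any functional of the laws of $q$-tuples of series misses one of the two transition matrices by at least $1/2$ in $\|\cdot\|_{\max}$. Since the classical Yule–Walker equation identifies $\mathbf A$ under a finite variance, two moments is the exact threshold for identification from low dimensional marginals.

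## 4. Method

In view of Theorem 3.6, our estimator uses statistics that involve all coordinates at once. Set

$$n=T-1,\qquad\mu=\sqrt{\log d/n},\qquad\tau=(n/\log d)^{1/p}.$$

Add a constant series $X_{t0}=1$, and let $\bar X_{tk}$ be $X_{tk}$ clipped to $[-\tau,\tau]$. The method uses tuning constants $H,L_0,\Lambda\ge1$ and the quantities

$$c=\frac{\log(1/\rho)}{15},\qquad\eta=\frac c\tau,\qquad R=\frac{c\kappa\,\tau^{p-1}}{200H^p}.$$

**Step 1: instruments.** Fix $j\in\{1,\dots,d\}$ and let $\mathcal I=\{0,\dots,d\}\setminus\{j\}$. Start from weights $\omega^+_{1k}=\omega^-_{1k}=1$ for $k\in\mathcal I$. For $t=1,\dots,n$, compute

$$\Omega_t=\sum_{k\in\mathcal I}(\omega^+_{tk}+\omega^-_{tk}),\qquad\pi_{tk}=\frac{\omega^+_{tk}+\omega^-_{tk}}{\Omega_t},\qquad\gamma_{tk}=\frac{\omega^+_{tk}-\omega^-_{tk}}{\Omega_t}.$$

These define a residual and a norm on $\mathbb R^d$:

$$\zeta_t=X_{tj}-R\sum_{k\in\mathcal I}\gamma_{tk}X_{tk},\qquad\|\mathbf x\|_{(t)}=\Big(|x_j|^p+\sum_{k\in\mathcal I\setminus\{0\}}\pi_{tk}|x_k|^p\Big)^{1/p}.$$

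Then set

$$h_t=\operatorname{sign}(\zeta_t)\,I(\|\boldsymbol X_t\|_{(t)}\le H),\qquad\omega^\pm_{t+1,k}=\omega^\pm_{tk}\exp\big(\pm\eta h_t\bar X_{tk}+|\eta h_t\bar X_{tk}|^p\big). \tag{4.1}$$

After this pass, center and normalize:

$$\bar h=\frac{\sum_th_t}{\sum_t|h_t|},\qquad D'=\sum_t(h_t-\bar h|h_t|)X_{tj},\qquad Z_{tj}=\frac{h_t-\bar h|h_t|}{D'}. \tag{4.2}$$

Put $Z_{tj}=0$ if a denominator vanishes. Repeating the pass for each $j$ gives vectors $\boldsymbol Z_t=(Z_{t1},\dots,Z_{td})^\top$.

**Step 2: iteration.** Let $\psi_L(x)=L\tanh(x/L)$ and $\mathcal T_\lambda(x)=xI(|x|>\lambda)$. Set $M=\lceil\log_2T\rceil$, $L_m=2^mL_0$ and $\lambda_m=\Lambda L_m\mu$. Starting from $\mathbf B_{M+1}=\mathbf 0$, compute for $m=M,\dots,0$

$$\mathbf B_m=\mathcal T_{\lambda_m}\Big(\mathbf B_{m+1}+\sum_{t=1}^n\psi_{L_m}(\boldsymbol X_{t+1}-\mathbf B_{m+1}\boldsymbol X_t)\,\boldsymbol Z_t^\top\Big). \tag{4.3}$$

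The estimator is $\hat{\mathbf A}=\mathbf B_0$.

**Remark 4.1.** The two terms in the exponent of (4.1) have different jobs. When the instrument becomes correlated with series $k$, the first term moves $\gamma_{tk}$ so as to remove the correlation. When series $k$ takes large values, the second term raises $\pi_{tk}$, so that later times at which it is large tend to be discarded.

**Remark 4.2.** Step 1 takes $O(d^2T)$ operations and Step 2 takes $O(d^2T\log T)$. This is the cost of merely forming the scatter matrices of Qiu et al. (2015).

## 5. Theoretical Properties

All proofs are in the appendices. The first result says that the instruments form an approximate inverse of the clipped design, with uniformly small entries.

**Lemma 5.1.** *There are a choice of $H$ and a sequence $\varepsilon_T\to0$, depending only on the model constants, with the following property. If the process is regular, $d\ge3$ and $T\ge C\log d$, then with probability at least $1-d^{-2}-\varepsilon_T$, for all $j,k\in\{1,\dots,d\}$,*

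$$\sum_tZ_{tj}=0,\qquad\max_t|Z_{tj}|\le C/n,$$

$$\Big|\sum_tZ_{tj}\bar X_{tk}-I(j=k)\Big|\le C\tau^{1-p},\qquad\sum_t|Z_{tj}||\bar X_{tk}|^p\le C. \tag{5.1}$$

*If $\varphi(u)=O(u^{-a})$ for some $a>0$, then $\varepsilon_T$ decays exponentially in $T$.*

**Theorem 5.2.** *There are tuning constants $H,L_0,\Lambda$ and a constant $C_0$, depending only on the model constants, with the following property. Let the process be regular, and let each row of $\mathbf A$ have at most $s\ge1$ nonzero entries. Suppose that $d\ge\max(3,\log_2T)$ and*

$$T\ge C_0\,s^{2p/(p-1)}\log d. \tag{5.2}$$

*Then, with probability at least $1-3d^{-2}-\varepsilon_T$, the support of $\hat{\mathbf A}$ is contained in that of $\mathbf A$, and*

$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\le2\lambda_0\le C\sqrt{\frac{\log d}T},\qquad\|\hat{\mathbf A}-\mathbf A\|_\infty\le Cs\sqrt{\frac{\log d}T}. \tag{5.3}$$

The exponent $p$ affects the required sample size, but not the rate. Combining the theorem with Lemma 3.2 gives the following result.

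**Corollary 5.3.** *Let the innovations be i.i.d., let $\|\mathbf A^\ell\|_2\le K\rho^\ell$ for all $\ell$, and let the rows of $\mathbf A$ be $s$-sparse. Suppose that, for some envelope $\varphi_0$ and every unit vector $\mathbf v$,*

$$\sigma^{\rm Q}(\mathbf v^\top\boldsymbol E)\ge\kappa\quad\text{and}\quad\mathbb P(|\mathbf v^\top\boldsymbol E|>u)\le\varphi_0(u)\ \text{ for all }u>0.$$

*Then the conclusions of Theorem 5.2 hold for the estimator with $p=2$ whenever $T\ge C_0s^4\log d$ and $d\ge\max(3,\log_2T)$. All constants depend only on $(K,\rho,\kappa,\varphi_0)$.*

**Remark 5.4.** The entrywise rate cannot be improved over any class that contains the following Gaussian processes. Let $d\ge17$, $T\ge\log d$ and $\delta^2=\log(d-1)/(2T)$. Take $\boldsymbol E\sim N(\mathbf 0,\mathbf I)$ and $\mathbf A=\delta\mathbf e_1\mathbf e_k^\top$ for $k=2,\dots,d$. These processes satisfy the model assumptions of Corollary 5.3 with absolute constants. Each is within Kullback–Leibler divergence $T\delta^2/2=\frac14\log(d-1)$ of the process with $\mathbf A=\mathbf 0$. By Fano's inequality, every estimator has entrywise error at least $\delta/2$ with probability at least $1/2$ for some $k$.

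**Remark 5.5.** The bounds of Qiu et al. (2015) involve $\phi$-mixing coefficients and the matrix $\ell_1$ norms of $\mathbf A$ and of an inverse scatter matrix. None of these enters Corollary 5.3. Their theorem does allow approximate sparsity and innovations that depend on the past, which ours does not. The slower lower bounds of Wang & Tsay (2023) concern mixing processes that need not have i.i.d. innovations, so they do not conflict with (5.3).

## 6. Granger Causality

**Definition 6.1** (Granger, 1980). Let $j\ne k$, and let $\mathcal G_{t,k}$ be the completed $\sigma$-field generated by $\{X_{ri}:r\le t,\ i\ne k\}$. Series $k$ *Granger causes* series $j$ unless the conditional laws of $X_{t+1,j}$ given $\{\boldsymbol X_r\}_{r\le t}$ and given $\mathcal G_{t,k}$ agree almost surely.

Qiu et al. (2015) identified this relation with the support of $\mathbf A$ for elliptical processes with finite variance and innovations independent of the past. Neither ellipticity nor the variance is needed.

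**Theorem 6.2.** *Let the process be regular, and suppose that $X_{tk}$ is not $\mathcal G_{t,k}$-measurable for any $k$.*

1. *For $j\ne k$, series $k$ Granger causes series $j$ if and only if $A_{jk}\ne0$.*
2. *If the conditions of Theorem 5.2 hold and every nonzero entry of $\mathbf A$ exceeds $2\lambda_0$ in absolute value, then $\operatorname{sign}(\hat{\mathbf A})=\operatorname{sign}(\mathbf A)$ with probability at least $1-3d^{-2}-\varepsilon_T$.*

## 7. Conclusion

Below two moments, low dimensional marginals do not determine the transition matrix, so ellipticity cannot simply be removed from a quantile-based Yule–Walker equation. For stable sparse processes with nondegenerate i.i.d. innovations, sequentially learned instruments recover the Gaussian entrywise rate under a uniform logarithmic tail condition.

We do not know whether the power of $s$ in (5.2) is necessary for efficient estimators. Independent Cauchy coordinates do not satisfy Definition 3.1 with constants free of $d$, and are not covered. Data-driven tuning and a numerical study are also left open.

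## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.2

Let $\mathcal D$ be the set of positive semidefinite matrices of trace one. Write $\mathbf M\in\mathcal D$ as $\sum_km_k\mathbf u_k\mathbf u_k^\top$ with orthonormal $\mathbf u_k$. For independent random signs $\epsilon_k$, the vector $\mathbf v=\sum_k\epsilon_k\sqrt{m_k}\mathbf u_k$ has unit length. For fixed $\mathbf x$,

$$\mathbb E(\mathbf v^\top\mathbf x)^2=\mathbf x^\top\mathbf M\mathbf x,\qquad\mathbb E(\mathbf v^\top\mathbf x)^4\le3(\mathbf x^\top\mathbf M\mathbf x)^2.$$

By the Paley–Zygmund inequality, $(\mathbf v^\top\mathbf x)^2\ge\mathbf x^\top\mathbf M\mathbf x/2$ with probability at least $1/12$. Hence

$$\mathbb P(\boldsymbol E^\top\mathbf M\boldsymbol E>2u^2)\le12\varphi_0(u). \tag{A.1}$$

Taking $\mathbf M=\mathbf I/d$ shows that $\log(1+\|\boldsymbol E\|_2^2)$ is integrable. So $\mathbb E\log(1+\boldsymbol E^\top\mathbf M\boldsymbol E)$ is finite and continuous on $\mathcal D$, and it has a maximizer $\mathbf M_*$. Put $\xi^2=1+\boldsymbol E^\top\mathbf M_*\boldsymbol E$. For $u\ge2$, the event $\xi>u$ implies $\boldsymbol E^\top\mathbf M_*\boldsymbol E>u^2/2$, so (A.1) gives the tail bound.

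For a unit vector $\mathbf v$, let $Y=\{1+(\mathbf v^\top\boldsymbol E)^2\}/\xi^2$. Comparing $\mathbf M_*$ with $(1-a)\mathbf M_*+a\mathbf v\mathbf v^\top$ gives

$$\mathbb E\big[a^{-1}\log\{1+a(Y-1)\}\big]\le0.$$

The integrand is at least $-2$ for $a\le1/2$. Letting $a\downarrow0$, Fatou's lemma yields $\mathbb EY\le1$. ∎

### A.2. Proof of Lemma 3.4

Let $b\ge2$ be an integer to be chosen, and put $s=q(q+1)b$. A *pattern* $x$ is a list of at most $q+1$ pairs $(u_i,t_i)$, with $u_i\in\mathbb Z$ and $t_i\in\{0,\dots,qb\}$. It is *short* if it has at most $q$ pairs.

Form a vector in $\mathbb R^s$ from $t_i$ copies of $u_i$ for each $i$, padded with zeros. Let $P_x$ be the law of a uniformly random permutation of this vector. Write $\operatorname{sum}(x)=\sum_it_iu_i$ and $\|x\|=\sum_it_i|u_i|$. For finite signed measures, $\equiv$ denotes equality of all marginals on $q$ coordinates.

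**Two identities.** For fixed values $u_i$, each marginal of $P_x$ on $q$ coordinates is a polynomial in $(t_i)$ of total degree at most $q$. Indeed, assign $q_i$ specified coordinates to group $i$ and the remaining $q_0$ to the padding. In terms of falling factorials, this assignment has probability $(s-\sum_it_i)_{q_0}\prod_i(t_i)_{q_i}/(s)_q$.

If $x$ has $q+1$ pairs, every monomial of this polynomial omits some $t_i$. Writing $x_J$ for the sublist indexed by $J$, we get

$$\sum_{J\subseteq\{1,\dots,q+1\}}(-1)^{|J|}P_{x_J}\equiv0. \tag{A.2}$$

Next, let $l_0,\dots,l_q$ be the Lagrange polynomials for the nodes $0,\dots,q$. Every polynomial $f$ of degree at most $q$ satisfies $f(t)=\sum_if(ib)l_i(t/b)$. Therefore

$$f(0)-2f(1)+f(2)=\sum_{i=0}^qa_if(ib),\qquad\sum_i|a_i|\le C_qb^{-2}, \tag{A.3}$$

where $a_i=l_i(0)-2l_i(1/b)+l_i(2/b)$ and $C_q=\sum_i\sup_{[0,1]}|l_i''|$.

**One step.** For a short pattern $x$, let $x[t]$ be $x$ with the pair $(-\operatorname{sum}(x),t)$ appended. Then $P_{x[0]}=P_x$, $\operatorname{sum}(x[1])=0$ and $\|x[t]\|\le(1+t)\|x\|$.

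Apply (A.3) to the marginals of $P_{x[t]}$. Then use (A.2) to express each $P_{x[ib]}$ through short patterns. This gives a finite expansion

$$P_x-2P_{x[1]}+P_{x[2]}\equiv\sum_ya(x,y)P_y, \tag{A.4}$$

in which every $y$ is short, $\|y\|\le s\|x\|$, and $\sum_y|a(x,y)|\le\vartheta:=2^{q+1}C_qb^{-2}$. Since $p<2$, we can choose $b$ so large that $\vartheta s^p\le1/4$.

**Iteration.** Let $a^+$ and $a^-$ be the positive and negative parts of $a$. Let $x_0$ consist of the single pair $(1,1)$. Define weights on short patterns by

$$w_0(y)=I(y=x_0),\qquad w_{r+1}(y)=\sum_xw_r(x)a^+(x,y),\qquad w=\sum_{r\ge0}w_r.$$

The weight $w_r$ has total mass at most $\vartheta^r$ and is supported on $\{\|x\|\le s^r\}$. Hence

$$1\le W:=\sum_xw(x)\le4/3,\qquad\sum_xw(x)\|x\|^p\le4/3.$$

Multiply (A.4) by $w(x)$ and sum over $x$. All series converge in total variation. The terms with $a^+$ cancel everything in $\sum_xw(x)P_x$ except $P_{x_0}$, which leaves

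$$P_{x_0}+\sum_xw(x)P_{x[2]}+\sum_{x,y}w(x)a^-(x,y)P_y\ \equiv\ 2\sum_xw(x)P_{x[1]}.$$

Both sides are nonnegative measures with the same marginals, so both have mass $2W$. Divide by $2W$, and call the left side $Q_1$ and the right side $Q_0$.

Claims 1 and 2 are immediate. The laws $P_{x_0}$ and $P_{x_0[2]}$ are concentrated on the event in claim 3, and their total weight in $Q_1$ is at least $1/W\ge3/4$. Finally, $\mathbb E\|\boldsymbol U\|_1^p$ is at most $4\cdot\frac43$ under $Q_0$, and at most $\frac12(1+9\cdot\frac43+\frac14\cdot\frac43)<7$ under $Q_1$. ∎

### A.3. Proof of Theorem 3.6

Take $s,Q_0,Q_1$ from Lemma 3.4, and let $d=2s+1$. In model $a\in\{1,2\}$, let $\boldsymbol U^{(a)}\sim Q_0$ and $\boldsymbol U^{(3-a)}\sim Q_1$. In both models, let $g^{(1)},g^{(2)},Y,e$ be standard normal, and let $\boldsymbol G^{(1)},\boldsymbol G^{(2)}\sim N(\mathbf 0,\mathbf I_s-\mathbf 1\mathbf 1^\top/s)$. All these variables are independent. Define

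$$\boldsymbol W^{(i)}=g^{(i)}\boldsymbol U^{(i)}+\boldsymbol G^{(i)}+Y\mathbf 1/s,\qquad\boldsymbol E=(\boldsymbol W^{(1)},\boldsymbol W^{(2)},e).$$

In model $a$, the last row of $\mathbf A$ is the indicator of block $a$, and all other rows vanish. This gives claim 1. Since $\mathbf 1^\top\boldsymbol W^{(a)}=Y$, in both models

$$\boldsymbol X_t=(\boldsymbol W_t^{(1)},\ \boldsymbol W_t^{(2)},\ Y_{t-1}+e_t).$$

Any $q$ of these series involve at most $q$ coordinates of each $\boldsymbol U^{(i)}_t$. Claim 2 follows from Lemma 3.4.

It remains to check regularity. We have $\|E_j\|_{L^p}\le9$, $\mathbf A\boldsymbol E=(\mathbf 0,\mathbf 0,Y)$ and $\mathbf A^2=\mathbf 0$, so (3.1) holds.

For the scale condition, let $\mathbf v=(\mathbf v^{(1)},\mathbf v^{(2)},v_0)$ with $\|\mathbf v\|_\infty=1$. Write $\mathbf v^{(i)}=\bar v_i\mathbf 1+\mathbf v^{(i)}_\perp$ with $\mathbf v^{(i)}_\perp$ orthogonal to $\mathbf 1$. Given $(\boldsymbol U^{(1)},\boldsymbol U^{(2)})$, the variable $\mathbf v^\top\boldsymbol E$ is centered normal with variance

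$$\varsigma^2=v_0^2+(\bar v_1+\bar v_2)^2+\sum_{i=1}^2\big\{\|\mathbf v_\perp^{(i)}\|_2^2+(\mathbf v^{(i)\top}\boldsymbol U^{(i)})^2\big\}.$$

Let $i=3-a$. On the event in claim 3 of Lemma 3.4,

$$|\bar v_i|\le|\mathbf v^{(i)\top}\boldsymbol U^{(i)}|+\sqrt3\|\mathbf v^{(i)}_\perp\|_2\le2\varsigma.$$

Then $|\bar v_a|\le3\varsigma$, and so $1=\|\mathbf v\|_\infty\le4\varsigma$. Let $\tilde{\boldsymbol E}$ be an independent copy of $\boldsymbol E$. The conditional standard deviation of $\mathbf v^\top(\boldsymbol E-\tilde{\boldsymbol E})$ is thus at least $1/4$, except on an event of probability at most $1/16$. Therefore

$$\mathbb P\{|\mathbf v^\top(\boldsymbol E-\tilde{\boldsymbol E})|\le1/20\}\le\frac1{16}+\frac2{5\sqrt{2\pi}}<\frac14,$$

and $\sigma^{\rm Q}(\mathbf v^\top\boldsymbol E)\ge1/20$. ∎

## Appendix B. Proofs for Section 5

Let $\mathcal F_t=\sigma\{(\xi_r,\boldsymbol E_r):r\le t\}$. In Step 1, the quantities $\pi_{tk}$, $\gamma_{tk}$ and $\|\cdot\|_{(t)}$ are $\mathcal F_{t-1}$-measurable, and $h_t$ is $\mathcal F_t$-measurable. Once $H$ is fixed, the assumption $T\ge C\log d$ lets us take $\tau$ larger than any given constant. In particular we assume $\tau\ge H$, so that $h_tX_{tj}=h_t\bar X_{tj}$ and $\bar X_{t0}=1$.

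For fixed $j$, write

$$D=\sum_th_tX_{tj},\quad S=\sum_th_t\zeta_t,\quad J_k=\sum_th_t\bar X_{tk},\quad N_k=\sum_t|h_t||\bar X_{tk}|^p.$$

### B.1. A pathwise inequality

**Lemma B.1.** *For every data sequence, $D\ge S-\kappa n/20$. Moreover, $|J_k|\le Cn\tau^{1-p}$ for $k\in\mathcal I$, and $N_k\le Cn$ for all $k$. Here $C$ may also depend on $H$.*

*Proof.* Let $\bar x$ be $x$ clipped to $[-c,c]$, and note that $c\le1/2$. The number $y=\bar x+|\bar x|^p$ satisfies $|y|\le2|\bar x|\le1$. Hence $e^y\le1+y+y^2\le1+\bar x+5|x|^p$. Also $\bar x\le x+|x|I(|x|>c)\le x+|x|^p/c$. Together these give

$$\exp(\bar x+|\bar x|^p)\le1+x+(4/c)|x|^p.$$

Apply this with $x=\pm\eta h_tX_{tk}$, for which $\bar x=\pm\eta h_t\bar X_{tk}$. If $h_t\ne0$, then $\sum_{k\in\mathcal I}\pi_{tk}|X_{tk}|^p\le H^p+1\le2H^p$. Thus

$$\frac{\Omega_{t+1}}{\Omega_t}\le1+\eta h_t\sum_{k\in\mathcal I}\gamma_{tk}X_{tk}+\frac{8H^p\eta^p}c=1+\frac\eta Rh_t(X_{tj}-\zeta_t)+\frac{8H^p\eta^p}c.$$

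Take logarithms and sum over $t$. Since $\Omega_1=2d$ and $n\eta^p=c^p\log d$,

$$\log\Omega_{n+1}\le10H^p\log d+\frac\eta R(D-S)=\frac\eta R\Big(D-S+\frac{\kappa n}{20}\Big),$$

where the equality follows from the choice of $R$. As $\Omega_{n+1}$ exceeds each individual weight,

$$0\le\eta|J_k|+\eta^pN_k\le\frac\eta R\Big(D-S+\frac{\kappa n}{20}\Big)\quad\text{for all }k\in\mathcal I.$$

This proves the first claim. Since $D\le Hn$ and $S\ge0$, the right side is at most $C\log d=Cn\tau^{-p}$. The bounds on $J_k$ and $N_k$ follow for $k\in\mathcal I$. Finally, $N_j\le H^pn$ by the definition of $h_t$. ∎

### B.2. Few time points are discarded

**Lemma B.2.** *There are $H$, $c_0>0$ and $\varepsilon_T\to0$, depending only on the model constants, such that $S\ge\kappa n/10$ for all $j$ with probability at least $1-\varepsilon_T-Cde^{-c_0n}$. If $\varphi$ decays polynomially, then $\varepsilon_T$ decays exponentially.*

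*Proof.* Fix $j$, and let $\beta=\rho^{1/5}=e^{-3c}$. Each update multiplies a weight by a factor in $[e^{-c},e^{2c}]$, so $\pi_{t+1,k}\le\pi_{tk}/\beta$. Define $\|\cdot\|_{(r)}=\|\cdot\|_{(1)}$ for $r\le0$. Then $\|\mathbf x\|_{(t)}\le\beta^{-\ell}\|\mathbf x\|_{(t-\ell)}$ for all $\ell\ge0$. Let

$$V_r=\sup_{\ell\ge0}\beta^{-4\ell}\|\mathbf A^\ell\boldsymbol E_r\|_{(r)}/\xi_r.$$

The norm $\|\cdot\|_{(r)}$ is $\mathcal F_{r-1}$-measurable, and its coefficients sum to at most $2$. So (3.1) and Jensen's inequality give, whatever the value of $H$,

$$\mathbb E(V_r\mid\mathcal F_{r-1})\le\sum_{\ell\ge0}2K\beta^\ell=\frac{2K}{1-\beta}.$$

Moreover,

$$\|\boldsymbol X_t\|_{(t)}\le\sum_{\ell\ge0}\beta^{-\ell}\|\mathbf A^\ell\boldsymbol E_{t-\ell}\|_{(t-\ell)}\le\sum_{\ell\ge0}\beta^{3\ell}\xi_{t-\ell}V_{t-\ell}. \tag{B.1}$$

Let $u_0\ge1$ be a constant to be chosen, and set $H=u_0^2/(1-\beta)$. Say that a sequence $(a_r)$ *spoils* time $t$ if $\beta^\ell a_{t-\ell}>u_0$ for some $\ell\ge0$. By (B.1), $\|\boldsymbol X_t\|_{(t)}\le H$ unless $(\xi_r)$ or $(V_r)$ spoils $t$.

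The term $a_r$ spoils the $\nu_r=\#\{\ell\ge0:\beta^\ell a_r>u_0\}$ consecutive times starting at $r$. For both sequences, $\mathbb P(\nu_r>\ell\mid\mathcal F_{r-1})\le\alpha_\ell$, where

$$\alpha_\ell=\varphi(u_0\beta^{-\ell})\ \text{ for }(\xi_r),\qquad\alpha_\ell=\frac{2K\beta^\ell}{(1-\beta)u_0}\ \text{ for }(V_r).$$

In the first case, $\sum_\ell\alpha_\ell\le\varphi(u_0)+(3c)^{-1}\int_{u_0}^\infty\varphi(u)u^{-1}du$. We may therefore fix $u_0$ so that $\sum_\ell\alpha_\ell\le1/40$ in both cases.

Let $\nu_1^*,\nu_2^*,\dots$ be i.i.d. nonnegative integers with $\mathbb P(\nu_1^*>\ell)=\alpha_\ell$, so that $\mathbb E\nu^*_1\le1/40$. By successive conditioning, $\sum_{r=-n+1}^n\nu_r$ is stochastically dominated by $\sum_{r=1}^{2n}\nu_r^*$. An index $r\le-n$ spoils no positive time unless $\nu_r>-r$. Hence the probability that the sequence spoils more than $n/10$ of the times $1,\dots,n$ is at most

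$$\mathbb P\Big(\sum_{r=1}^{2n}\nu^*_r>\frac n{10}\Big)+\sum_{\ell\ge n}\alpha_\ell. \tag{B.2}$$

For $(\xi_r)$, which does not depend on $j$, call this bound $\varepsilon_T$. It tends to zero by the law of large numbers. If $\alpha_\ell$ decays geometrically, Chernoff's bound shows that (B.2) is at most $Ce^{-c_0n}$. This applies to $(V_r)$, and also to $(\xi_r)$ when $\varphi$ decays polynomially. Outside these exceptional events, at most $n/5$ times have $\|\boldsymbol X_t\|_{(t)}>H$.

Finally, $\zeta_t=\mathbf v_t^\top\boldsymbol E_t-b_t$, where $\mathbf v_t$ and $b_t$ are $\mathcal F_{t-1}$-measurable and $v_{tj}=1$. By (2.1), $\mathbb P(|\zeta_t|\ge\kappa/2\mid\mathcal F_{t-1})\ge1/2$. By the Azuma–Hoeffding inequality, at least $2n/5$ times have $|\zeta_t|\ge\kappa/2$, except with probability $e^{-n/50}$. At least $n/5$ of these times are retained, so $S\ge\kappa n/10$. A union bound over $j$ completes the proof. ∎

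### B.3. Proof of Lemma 5.1

Take $H$ from Lemma B.2 and work on its event. This event has probability at least $1-d^{-2}-\varepsilon_T$ when $T\ge C\log d$.

Lemma B.1 gives $D\ge\kappa n/20$, and hence $\sum_t|h_t|\ge\kappa n/(20H)$. Since $\sum_th_t=J_0$, for large $\tau$ we obtain

$$|\bar h|\le\min(1,C\tau^{1-p}),\qquad D'\ge D-H|J_0|\ge\kappa n/40. \tag{B.3}$$

By construction, $\sum_tZ_{tj}=0$ and $\sum_tZ_{tj}\bar X_{tj}=1$. By (B.3), $|Z_{tj}|\le C|h_t|/n$, so $\sum_t|Z_{tj}||\bar X_{tk}|^p\le CN_k/n\le C$. For $k\ne j$, the bound $\sum_t|h_t||\bar X_{tk}|\le n+N_k$ gives

$$\Big|\sum_tZ_{tj}\bar X_{tk}\Big|\le\frac{|J_k|+|\bar h|(n+N_k)}{D'}\le C\tau^{1-p}.\qquad∎$$

### B.4. Proof of Theorem 5.2

**Choice of $L_0$.** By (3.1), $\mathbb P(|E_i|>u)\le\varphi(\sqrt u)+K/\sqrt u$ for every $i$. We can therefore fix $L_0\ge1$ such that

$$\theta_{i,L}:=\mathbb E\psi_L'(E_i)\in[15/16,1]\quad\text{for all }i\text{ and all }L\ge L_0.$$

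**Concentration.** We use the following form of the Azuma–Hoeffding inequality. Let $a_t$ be $\mathcal F_t$-measurable, with $\sum_ta_t^2\le v$ on every path. Let $Y_{t+1}$ be a centered function of $\boldsymbol E_{t+1}$ with values in an interval of length $b$. Then

$$\mathbb P\Big(\Big|\sum_ta_tY_{t+1}\Big|>2b\sqrt{v\log d}\Big)\le2d^{-8}.$$

For $g_t=h_t$ and for $g_t=|h_t|$, apply this inequality in two ways:

* with $a_t=g_t$ and $Y_{t+1}=\psi_L(E_{t+1,i})-\mathbb E\psi_L(E_i)$, so that $b=2L$ and $v=n$;
* with $a_t=g_t\bar X_{tk}$ and $Y_{t+1}=\psi_L'(E_{t+1,i})-\theta_{i,L}$, so that $b=1$ and, by Lemma B.1, $v=Cn\tau^{2-p}$.

Let $i,j,k$ range over $\{1,\dots,d\}$ and $L$ over $\{L_0,\dots,L_M\}$. Since $M+1\le2d$, there are at most $8d^4$ sums. All the bounds hold with probability at least $1-16d^{-4}\ge1-2d^{-2}$.

Intersect this event with the one used in Section B.3. Using (4.2), (B.3) and $\sum_tZ_{tj}=0$, we get

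$$\Big|\sum_tZ_{tj}\psi_L(E_{t+1,i})\Big|\le CL\mu,\qquad\Big|\sum_tZ_{tj}\{\psi_L'(E_{t+1,i})-\theta_{i,L}\}\bar X_{tk}\Big|\le C\tau^{1-p}. \tag{B.4}$$

The rest of the proof is deterministic on this event, so it applies to data-dependent iterates.

**One iteration.** Fix $m$, and write $L=L_m$ and $\lambda=\lambda_m$. Assume that

$$\operatorname{supp}(\mathbf B_{m+1})\subseteq\operatorname{supp}(\mathbf A),\qquad\|\mathbf B_{m+1}-\mathbf A\|_{\max}\le4\lambda_m. \tag{B.5}$$

Let $\check{\mathbf B}$ be the matrix in (4.3) before thresholding. Fix $i$ and $j$, let $\boldsymbol\Delta^\top$ be row $i$ of $\mathbf A-\mathbf B_{m+1}$, and put $e_t=E_{t+1,i}$. Then

$$\check B_{ij}-A_{ij}=-\Delta_j+\sum_tZ_{tj}\,\psi_L(e_t+\boldsymbol\Delta^\top\boldsymbol X_t).$$

First replace $\boldsymbol\Delta^\top\boldsymbol X_t$ by $u_t=\sum_k\Delta_k\bar X_{tk}$. The two differ only if $|X_{tk}|>\tau$ for one of the at most $s$ indices with $\Delta_k\ne0$. Since $|\psi_L|\le L$, the second bound in (5.1) shows that the sum changes by at most

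$$2L\sum_{k:\Delta_k\ne0}\sum_t|Z_{tj}|\,I(|X_{tk}|>\tau)\le CLs\tau^{-p}=CLs\mu^2.$$

Next, $0\le\psi_L'\le1$ and $|\psi_L''|\le1/L$, so

$$|\psi_L(e+u)-\psi_L(e)-\psi_L'(e)u|\le\min(|u|,u^2/L)\le L^{1-p}|u|^p.$$

By Minkowski's inequality and (5.1), $\sum_t|Z_{tj}||u_t|^p\le C\|\boldsymbol\Delta\|_1^p$. By (5.1) and (B.4), the linear term satisfies

$$\Big|\sum_tZ_{tj}\psi_L'(e_t)u_t-\theta_{i,L}\Delta_j\Big|\le C\tau^{1-p}\|\boldsymbol\Delta\|_1.$$

Combining these estimates with the first bound in (B.4),

$$|\check B_{ij}-A_{ij}|\le\frac{|\Delta_j|}{16}+C_*\big(L\mu+\tau^{1-p}\|\boldsymbol\Delta\|_1+L^{1-p}\|\boldsymbol\Delta\|_1^p+Ls\mu^2\big),$$

where $C_*$ does not depend on $\Lambda$.

Fix $\Lambda=\max(K,4C_*)$, and let $\delta=s\mu^{(p-1)/p}$. By (B.5), $|\Delta_j|\le4\lambda$ and $\|\boldsymbol\Delta\|_1\le4s\lambda$. Since $\lambda=\Lambda L\mu$, $\tau^{1-p}=\mu^{2(p-1)/p}$ and $\mu\le1$,

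$$\frac{|\check B_{ij}-A_{ij}|}\lambda\le\frac14+\frac14+C_*\big(4\delta+16\Lambda\delta^p+\delta\big).$$

Under (5.2), $\delta$ can be made as small as we wish by taking $C_0$ large. Hence $\|\check{\mathbf B}-\mathbf A\|_{\max}\le\lambda$. Thresholding at $\lambda$ then removes every entry outside the support of $\mathbf A$ and leaves an error of at most $2\lambda$. For $m\ge1$, this is (B.5) with $m-1$ in place of $m$, because $2\lambda_m=4\lambda_{m-1}$.

**Induction.** Condition (B.5) holds for $m=M$, since $\mathbf B_{M+1}=\mathbf 0$ and $\lambda_M\ge\Lambda T\mu\ge K$. By induction, $\hat{\mathbf A}$ is supported in the support of $\mathbf A$ and $\|\hat{\mathbf A}-\mathbf A\|_{\max}\le2\lambda_0$. Each row of the error has at most $s$ nonzero entries, which gives the second bound in (5.3). ∎

## Appendix C. Proof of Theorem 6.2

Given $\{\boldsymbol X_r\}_{r\le t}$, the law of $X_{t+1,j}$ is that of $E_j$ shifted by $(\mathbf A\boldsymbol X_t)_j$. If $A_{jk}=0$, this law is $\mathcal G_{t,k}$-measurable, so the two conditional laws in Definition 6.1 agree.

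Conversely, suppose they agree. Then their smallest median is $\mathcal G_{t,k}$-measurable. This median equals $(\mathbf A\boldsymbol X_t)_j$ plus a constant, so $A_{jk}X_{tk}$ is $\mathcal G_{t,k}$-measurable. By assumption this forces $A_{jk}=0$, which proves part 1. Part 2 follows from the support inclusion and the entrywise bound in Theorem 5.2. ∎

## References

Basu, S. and Michailidis, G. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 2015.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2012.

Davis, R. A., Knight, K. and Liu, J. M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 1992.

Deshpande, Y., Javanmard, A. and Mehrabi, M. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, 2023.

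Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. Accurate inference for adaptive linear models. *ICML*, 2018.

Dijk, D. and Cho, H. Tail-robust estimation of factor-adjusted vector autoregressive models for high-dimensional time series. arXiv:2509.22235, 2025.

Granger, C. W. J. Testing for causality: a personal viewpoint. *Journal of Economic Dynamics and Control*, 1980.

Han, F. and Liu, H. Transition matrix estimation in high dimensional time series. *ICML*, 2013.

Javanmard, A. and Montanari, A. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 2014.

Kelker, D. Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A*, 1970.

Kivinen, J. and Warmuth, M. K. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

Ling, S. Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *Journal of the Royal Statistical Society B*, 2005.

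Liu, L. and Zhang, D. A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354, 2021.

Maurey, B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.

Ndaoud, M. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv preprint, 2020.

Nikishin, E. M. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 1970.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 2019.

Qiu, H., Xu, S., Han, F., Liu, H. and Caffo, B. Robust estimation of transition matrices in high dimensional heavy-tailed vector autoregressive processes. *ICML*, 2015.

Rousseeuw, P. J. and Croux, C. Alternatives to the median absolute deviation. *Journal of the American Statistical Association*, 1993.

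Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

Simons, G. An unexpected expectation. *Annals of Probability*, 1977.

So, B. S. and Shin, D. W. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 1999.

Wang, D. and Tsay, R. S. Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Annals of Statistics*, 2023.

Wang, Y., Li, G., Xiao, Z., Xu, L. and Zhang, W. Robust estimation for high-dimensional time series with heavy tails. arXiv:2411.05217, 2024.

Zhang, C.-H. and Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 2014.
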